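\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{THEOREM}[section]
\newtheorem{lemma}{LEMMA}[section]
\newtheorem{proposition}{PROPOSITION}[section]
\newtheorem{corollary}{COROLLARY}[section]
\newtheorem{definition}{DEFINITION}[section]
\newtheorem{remark}{REMARK}[section]
\newtheorem{example}{EXAMPLE}[section]
\newcommand{\bp}{\noindent\underline{\bf Proof}:\ }
\newcommand{\ep}{\hfill$\Box$\par\medskip}
\newcommand{\R}{\mathbb R}
\newcommand{\bD}{\mathbb D}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Diff}{Diff}

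\title{Continuation through uniquely solvable\\ tensor complementarity problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Call a tensor stable if its complementarity problem has exactly one solution for every vector $q$, and the same is true of all nearby tensors. We ask whether every stable tensor can be reached from a trivial one by a homotopy through stable tensors, when the order may be raised. We show that the only obstruction is one element of the smooth mapping class group of the $4$-sphere for each five-dimensional principal subtensor, and that these elements can be prescribed freely. In view of a recent theorem of Kang, Park, and Taniguchi, the answer is positive exactly in dimensions $n\le 4$. We also determine the weak homotopy type of the space of stable tensors, and show that for $n\ge 11$ some uniquely solvable tensors are not limits of stable ones.
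\end{abstract}

\section{Introduction}

For $m\ge2$, write $\R^{[m,n]}$ for the space of real tensors of order $m$ and dimension $n$. A tensor $\cA$ defines the polynomial mapping
$$
(\cA x^{m-1})_i=\sum_{i_2,\dots,i_m}A_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m},\qquad i\in[n]=\{1,\dots,n\},
$$
and we identify tensors that define the same mapping. Given $q\in\R^n$, the tensor complementarity problem TCP$(\cA,q)$ asks for a vector $x$ with
\begin{equation}\label{tcp}
x\ge0,\qquad \cA x^{m-1}+q\ge0,\qquad \langle x,\cA x^{m-1}+q\rangle=0.
\end{equation}
Three classes of tensors will concern us.

\begin{definition}[\cite{SQ16,BHW16,LLV18}]
{\rm A mapping $F:\R^n_+\to\R^n$, or a tensor $\cA$ with $F(x)=\cA x^{m-1}$, is\\
(a) strictly semi-positive if each nonzero $x\ge0$ has an index $i$ with $x_iF_i(x)>0$;\\
(b) GUS (globally uniquely solvable) if the complementarity problem for $F+q$ has exactly one solution for each $q$;\\
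(c) strong strictly semi-positive if $\max_i(x_i-y_i)(F_i(x)-F_i(y))>0$ for all distinct $x,y\ge0$.}
\end{definition}

\begin{theorem}[\cite{LLV18,SQ16}]
Strong strictly semi-positive tensors are GUS, and GUS tensors are strictly semi-positive.
\end{theorem}

For $m=2$ the GUS tensors are the $P$ matrices \cite{CPS}. For higher orders, sufficient conditions were given by Bai, Huang, and Wang \cite{BHW16}, by Gowda, Luo, Qi, and Xiu \cite{GLQX}, and by Liu, Li, and Vong \cite{LLV18}. Megiddo and Kojima \cite{MK77} studied the GUS property of general mappings. These works treat one problem at a time.

Han \cite{Han} solves (\ref{tcp}) by a continuation method of Kojima-Megiddo-Mizuno type \cite{KMM93}. His implementation needs a path without singular Jacobians. He obtains one for strong strictly semi-positive tensors, because their Jacobians become nonsingular when any positive diagonal matrix is added. For a similar reason, the segment from such a tensor to the identity tensor $\cI$, where $(\cI x^{m-1})_i=x_i^{m-1}$, consists of GUS tensors. Han also tests his algorithm, successfully, on a tensor that is GUS but not strong strictly semi-positive \cite[Example 3.4]{Han}. For that tensor the segment to $\cI$ loses uniqueness, although a different homotopy keeps it (see Example \ref{exHan}). We ask whether a good homotopy always exists.

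A numerical method has to tolerate small errors in the data, so we work in the interior of the GUS class. Put $\sigma(x)=x_1+\dots+x_n$.

\begin{definition}
{\rm A tensor is {\it stable} if it is an interior point of the set of GUS tensors. The stable tensors in $\R^{[m,n]}$ form the set $\cG_{m,n}$. To {\it raise the order} of $\cA$ is to replace $\cA x^{m-1}$ by $\sigma(x)\cA x^{m-1}$. Two stable tensors are {\it equivalent} if, after being raised to some common order, they are joined by a path of stable tensors.}
\end{definition}

Raising the order merely rescales the solutions of (\ref{tcp}), and we will see that it preserves stability. The simplest stable tensor is $\cE$, given by $\cE x^{m-1}=\sigma(x)^{m-2}x$. It is the identity matrix with its order raised. Our question is the following.
\begin{quote}
{\it Is every stable tensor equivalent to $\cE$? If not, what are the equivalence classes?}
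\end{quote}

We know of no earlier work on this question for $m\ge3$. Let $\cM$ be the group of smooth isotopy classes of orientation-preserving diffeomorphisms of $S^4$. We will prove that the equivalence classes in dimension $n$ correspond bijectively to $\cM^{\binom n5}$, with one coordinate for each five-dimensional principal subtensor. Kang, Park, and Taniguchi \cite{KPT} have recently shown that $\cM$ is nontrivial, so the answer to the first question is yes for $n\le4$ and no for $n\ge5$. More generally, we will prove that the space of stable tensors of all orders has the weak homotopy type of an explicit product of pseudoisotopy spaces of discs.

Section 2 deforms stable tensors into diffeomorphisms of the simplex. Section 3 derives the classification. Section 4 contains examples, among them GUS tensors that cannot be approximated by stable ones. Section 5 records what remains open.

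\section{A deformation method}

We write $\|\cdot\|$ for the maximum norm, $z^+$ for the positive part of $z$, $e_j$ for the unit vectors, and $\one$ for their sum. Let
$$
Q=\R^n_+\setminus\{0\},\qquad \Delta=\{x\in Q:\sigma(x)=1\},\qquad \Omega=\{z\in\R^n:z^+\ne0\}.
$$
Homogeneous will mean positively homogeneous of degree one. Let $V$ be the space of smooth homogeneous mappings $F:Q\to\R^n$, with the topology of $C^\infty(\Delta,\R^n)$, and set $F(0)=0$. For $S\subseteq[n]$, the principal subsystem $F|_S$ is obtained by setting $x_j=0$ and discarding $F_j$ for all $j\notin S$.

We represent a tensor $\cA$ by
$$
F(x)=\sigma(x)^{2-m}\cA x^{m-1}.
$$
Since $F(\sigma(x)^{m-2}x)=\cA x^{m-1}$, the tensor is GUS exactly when $F$ is. In this way $\R^{[m,n]}$ becomes the subspace $V_m\subset V$ of mappings that are polynomial of degree at most $m-1$ on $\Delta$. Raising the order becomes the inclusion $V_m\subset V_{m+1}$, principal subtensors become principal subsystems, and $\cE$ becomes the identity mapping. The union of the $V_m$ is dense in $V$.

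Let $\cR$ be the set of $F\in V$ satisfying
\begin{equation}\label{R}
\det DF(x)_{SS}>0\quad\text{whenever } x\in Q \text{ and }\supp x\subseteq S\subseteq[n].
\end{equation}
For a tensor, Euler's identity shows that this minor is $\sigma(x)^{(2-m)|S|}/(m-1)$ times the same minor of the Jacobian of $\cA x^{m-1}$. Let $\cG$ be the set of strictly semi-positive elements of $\cR$. Both conditions pass to principal subsystems.

Put $G=F-\id$. If $F\in\cR$, $\supp x\subseteq S$, and $\Lambda$ is a diagonal matrix with entries in $[0,1]$ that equal $1$ on $\supp x$, then
\begin{equation}\label{convex}
\det\big(I+DG(x)\Lambda\big)_{SS}>0.
\end{equation}
Indeed, this determinant is affine in each entry of $\Lambda$, and it is one of the minors (\ref{R}) when all entries are $0$ or $1$.

The normal map of $F$ is $N(z)=z+G(z^+)$. It is the identity outside $\Omega$. The solutions of $N(z)=-q$ correspond bijectively, through $x=z^+$, to the solutions of the complementarity problem for $F+q$. The next two statements are homogeneous versions of classical arguments (compare \cite{MK77,Rob80}).

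\begin{lemma}\label{basic}
(a) The set $\cG$ is open in $V$ and closed in $\cR$. Hence a path in $\cR$ that meets $\cG$ lies in $\cG$.\\
(b) If $F\in\cG$, then $N$ maps $\Omega$ homeomorphically onto itself. In particular, $F$ is GUS.
\end{lemma}
\bp
(a) Following \cite{SY16}, let $\beta(F)=\min\{\max_i x_iF_i(x):x\ge0,\ \|x\|=1\}$. This is continuous in $F$, and it is positive exactly when $F$ is strictly semi-positive. Condition (\ref{R}) is open because the faces of $\Delta$ are compact. So $\cG$ is open.

If $F\in\cR\setminus\cG$, some $x\in Q$ with support $S$ has $F_i(x)\le0$ for all $i\in S$. As $DF(x)_{SS}$ is invertible, a nearby point with the same support makes all these inequalities strict. They then persist under perturbation of $F$. So $\cR\setminus\cG$ is open.

(b) Let $c$ bound $\|G(x)\|/\|x\|$ on $Q$. For $z\in\Omega$ and $p=N(z)$ we have
\begin{equation}\label{est}
\|p-z\|\le c\|z^+\|,\qquad \beta(F)\|z^+\|\le\|p^+\|\le(1+c)\|z^+\|.
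\end{equation}
For the lower bound, choose $i$ with $z_i^+F_i(z^+)\ge\beta(F)\|z^+\|^2$ and note that $p_i=F_i(z^+)$. Thus $N:\Omega\to\Omega$ is proper.

Every element of the generalized Jacobian of $N$ at $z$ has the form $I+DG(z^+)\Lambda$ with $\Lambda$ as in (\ref{convex}), and is therefore nonsingular. By Clarke's inverse function theorem \cite{Clarke}, $N$ is a local homeomorphism on $\Omega$. So it is a covering map. Since $\Omega$ is star-shaped about $\one$, it is a homeomorphism.
\ep

\begin{proposition}\label{interior}
We have $\cG_{m,n}=\cG\cap V_m$. For any GUS tensor, the minors in (\ref{R}) are nonnegative.
\end{proposition}
\bp
Lemma \ref{basic} gives $\cG\cap V_m\subseteq\cG_{m,n}$. Now let $F\in V_m$ be GUS, and hence strictly semi-positive. Its normal map is a continuous bijection of $\R^n$ that fixes the negative orthant, so it is an orientation-preserving homeomorphism. At a point $z\in\Omega$ with no zero coordinate, $\det DN(z)=\det DF(z^+)_{SS}$ with $S=\supp z^+$. By continuity, all the minors in (\ref{R}) are nonnegative. If one vanishes, adding an arbitrarily small linear mapping to $F$ makes it negative. Since $V_2\subseteq V_m$, the tensor is then not stable.
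\ep

\begin{remark}\label{singular}
{\rm Suppose that a path of tensors starts in $\cG_{m,n}$ and leaves it. By Lemma \ref{basic}(a), a minor in (\ref{R}) vanishes at the first exit. For a suitable $q$, the corresponding $x\ne0$ solves (\ref{tcp}), the active equations are those indexed by $S$, and their Jacobian with respect to $x_S$ is singular. Every homotopy between inequivalent stable tensors therefore meets a singular Jacobian for some $q$.}
\end{remark}

Let $\cH_n$ be the group of homogeneous diffeomorphisms of $Q$ that preserve supports. Its subgroup
$$\Gamma_n=\{F\in\cH_n:\sigma\circ F=\sigma\}$$
is the group of diffeomorphisms of $\Delta$ that map every face onto itself.

\begin{lemma}\label{faces}
We have $\cH_n=\{F\in\cG: F_j(x)=0\text{ whenever }x_j=0\}$. The normal map of such an $F$ preserves the sign of each coordinate.
\end{lemma}
\bp
An element $F\in\cH_n$ is strictly semi-positive. It restricts to a diffeomorphism of the connected face $\{x\in Q:\supp x\subseteq S\}$, so $\det DF_{SS}$ has no zero there. At $e_i$, where $i\in S$, each row $j\ne i$ of $DF$ is a nonnegative multiple of $e_j^T$, and $\partial_iF_i(e_i)=F_i(e_i)>0$. So the minor is positive, and $F\in\cG$.

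Conversely, let $F$ belong to the right-hand side. On the half-space $z_j\le0$, the map $N$ fixes $z_j$ and acts on the other coordinates as the normal map of $F|_{[n]\setminus\{j\}}$. By Lemma \ref{basic}(b), it maps this half-space onto itself. Injectivity then gives $N_j(z)>0$ for $z_j>0$. Hence $F=N|_Q$ is a support-preserving homeomorphism of $Q$ with nonsingular Jacobian.
\ep

Let $\cG_{\infty,n}$ be the direct limit of $\cG_{2,n}\subset\cG_{3,n}\subset\cdots$. Its path components are the equivalence classes of stable tensors.

The next theorem is the main step. The idea is to enlarge the cone $F(Q)$ until its walls lie so deep among the negative coordinates that they can be interpolated linearly with the walls of an enlarged orthant. We use a smoothing of the plus function in the manner of Chen and Mangasarian \cite{CM96}, and we follow the moving cone by a flow, as in Ehresmann's fibration theorem.

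\begin{theorem}\label{deform}
The inclusions $\cG_{\infty,n}\to\cG\leftarrow\Gamma_n$ are weak homotopy equivalences.
\end{theorem}
\bp
The first inclusion is covered by a theorem of Palais \cite{Palais}: if $O$ is open in a locally convex space and the $V_m$ are increasing finite-dimensional subspaces with dense union, then $\varinjlim(O\cap V_m)\to O$ is a weak equivalence.

The map $F\mapsto(F/\sigma(F),\log\sigma(F))|_\Delta$ identifies $\cH_n$ with $\Gamma_n\times C^\infty(\Delta)$, so it remains to treat $\cH_n\subset\cG$. Let $F=F^u\in\cG$ depend continuously on a point $u$ of the unit disc $\bD^k$, $k\ge0$, with $F^u\in\cH_n$ for $|u|=1$. We must deform this family inside $\cG$ into $\cH_n$, keeping its boundary in $\cH_n$. After a reparametrization, $F^u\in\cH_n$ for $|u|\ge1/2$. We suppress $u$ from the notation. By compactness, all constants below can be chosen independently of $u$.

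\medskip\noindent{\bf Step 1.} (Smoothing the normal map)
Fix a smooth function $\rho$ on $\R$ with $\rho=0$ on $(-\infty,0]$, $0<\rho'\le1$ on $(0,\infty)$, and $\rho'=1$ on $[1,\infty)$. For $z\in\Omega$ and $\eps>0$, define $r(z)>0$ and $\xi(z)\in Q$ by
$$
\sum_j\rho\Big(\frac{z_j}{r(z)}\Big)=1,\qquad \xi_j(z)=\eps r(z)\,\rho\Big(\frac{z_j}{\eps r(z)}\Big).
$$
The sum decreases from $\infty$ to $0$ as a function of $r$, with negative derivative. So $r$ and $\xi$ are smooth and homogeneous, and they depend only on $z^+$. In particular, $r(z)$ is comparable to $\|z^+\|$, and $\partial_jr$ and $\partial_j\xi$ vanish where $z_j\le0$. Put
$$
F_\tau=\id+(1-\tau)G+\tau\,G\circ\xi,\qquad 0\le\tau\le1.
$$
For $s\ge0$, both $|\rho(s)-s|$ and $|\rho(s)-s\rho'(s)|$ are at most $1$. Hence, uniformly for $x\in\Delta$, we have $\xi(x)=x+O(\eps)$ and
$$
DF_\tau(x)=I+DG(x)\Lambda+O(\eps),\qquad \Lambda_{jj}=1-\tau+\tau\rho'\Big(\frac{x_j}{\eps r(x)}\Big),
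$$
where $\Lambda$ is diagonal.

We claim that all $F_\tau$ lie in $\cR$ when $\eps$ is small. Otherwise (\ref{R}) fails for a fixed $S$ along a sequence with $\eps\to0$ and with $u$, $x$, $\Lambda$ convergent. The limit of $\Lambda$ equals $1$ on the support of the limit of $x$, which contradicts (\ref{convex}). Fix such an $\eps$. Then $F_\tau\in\cG$ by Lemma \ref{basic}(a). Since $\xi$ preserves supports on $Q$, Lemma \ref{faces} shows that $F_\tau\in\cH_n$ whenever $F\in\cH_n$.

We replace $F$ by the end of this deformation. Its normal map is $\id+G\circ\xi$, with the old $G$, and so is smooth on $\Omega$. It satisfies $\partial_jN(z)=e_j$ when $z_j\le0$. Its Jacobian determinant is a minor of the form (\ref{R}). Thus $N$ is a diffeomorphism of $\Omega$, and its inverse $Z$ satisfies
\begin{equation}\label{Z}
\partial_jZ(p)=e_j\quad\text{and}\quad\partial_j(r\circ Z)(p)=0\qquad\text{whenever }Z_j(p)\le0.
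\end{equation}

\noindent{\bf Step 2.} (Moving the walls)
By (\ref{est}) there is $L\ge1$ such that, for $p\in\Omega$ and $z=Z(p)$,
\begin{equation}\label{L}
\|p-z\|\le L\min\{r(p),r(z)\},\qquad r(z)\le Lr(p).
\end{equation}
Choose smooth functions $s,\alpha:[0,1]\to[0,1]$ with $s=0$ on $[0,\frac13]$, $s=1$ on $[\frac23,1]$, $\alpha=1$ on $[\frac13,\frac23]$, and $\alpha(0)=\alpha(1)=0$. With $s=s(\tau)$ and $\kappa=L\alpha(\tau)\min\{1,2-2|u|\}$, define
$$
\psi(\tau,p)=(1-s)\big[Z(p)+\kappa\,r(Z(p))\one\big]+s\big[p+\kappa\,r(p)\one\big].
$$
Then $\psi(0,\cdot)=Z$ and $\psi(1,\cdot)=\id$, so the cone $\{\psi\ge0\}$ moves from $F(Q)$ to $Q$. We need two properties of $\psi$:
\begin{align}
\psi_j(\tau,p)=0\ &\Longrightarrow\ \partial\psi(\tau,p)/\partial p_j=e_j,\label{wall}\\
\psi(\tau,p)\ge0\ &\Longrightarrow\ p\ge-(L^2+L)\,r(p)\one.\label{cone}
\end{align}
Write $z=Z(p)$ and $w=(1-s)z+sp$. If $\psi\ge0$, then $w\ge-L^2r(p)\one$ and $\|p-w\|\le Lr(p)$ by (\ref{L}). This proves (\ref{cone}).

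For (\ref{wall}), note that the first bracket in $\psi$ has $p_j$-derivative $e_j$ if $z_j\le0$, by (\ref{Z}). The second has $p_j$-derivative $e_j$ if $p_j\le0$. Suppose $\psi_j=0$, so that $w_j\le0$. This settles the cases $s=0$ and $s=1$. Let $0<s<1$. If $|u|\ge1/2$, then $z_j$ and $p_j$ have the same sign by Lemma \ref{faces}, so both are nonpositive. If $|u|\le1/2$, then $\kappa=L$ and
$$
w_j\le-L\min\{r(p),r(z)\}\le-\|p-z\|,
$$
so again both are nonpositive. This proves (\ref{wall}).

\medskip\noindent{\bf Step 3.} (Following the walls)
Given $(u,\tau,p)$, let $A=\{j:\psi_j=0\}$. By (\ref{wall}), $(D_p\psi)_{AA}=I$ at this point. Choose a neighborhood, conic in $p$, on which this block is invertible and $\psi_j\ne0$ for $j\notin A$. On it, define a vector field by $v_A=-((D_p\psi)_{AA})^{-1}\partial_\tau\psi_A$ and $v_j=0$ for $j\notin A$.

Patch these fields with a locally finite smooth partition of unity that is invariant under scaling of $p$. We obtain a homogeneous time-dependent field $v$ on $\Omega$. It is smooth in $(\tau,p)$, its derivatives are continuous in $u$, and for each $j$,
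\begin{equation}\label{conserve}
\partial_\tau\psi_j+D_p\psi_j\,v=0\quad\text{on a neighborhood of }\{\psi_j=0\}.
\end{equation}
Consequently the sign of $\psi_j$ is constant along each integral curve.

For $x\in Q$, consider the curve that starts at $F(x)$. As $\psi(0,F(x))=x\ge0$, it stays in the cone described in (\ref{cone}). That cone has a compact base in $\Omega$, so $\|v\|=O(\|p\|)$ on it, and the curve exists for $0\le\tau\le1$. Denote its position at time $\tau$ by $\Phi_\tau(x)$. Then $\Phi_\tau\in V$ depends continuously on $(u,\tau)$, and $\Phi_0=F$. Moreover $\det D\Phi_\tau>0$, because $\det DF>0$ and flows preserve orientation.

If $x_j=0$, then (\ref{conserve}) gives $\psi_j(\tau,\Phi_\tau(x'))=x'_j$ for all $x'\in Q$ near $x$. So row $j$ of $D\Phi_\tau(x)^{-1}$ is $D_p\psi_j$. Let $\supp x\subseteq S$ and $A=[n]\setminus S$. By (\ref{wall}), $(D\Phi_\tau(x)^{-1})_{AA}=I$. Jacobi's identity for complementary minors now yields
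$$
\det D\Phi_\tau(x)_{SS}=\det D\Phi_\tau(x)\cdot\det\big(D\Phi_\tau(x)^{-1}\big)_{AA}>0.
$$
Thus $\Phi_\tau\in\cR$, and $\Phi_\tau\in\cG$ by Lemma \ref{basic}(a).

Finally, if $\tau=1$ or $|u|=1$, then $\psi_j$ has the same sign as $p_j$. In these cases the $j$th component of $\Phi_\tau(x)$ vanishes whenever $x_j=0$, and $\Phi_\tau\in\cH_n$ by Lemma \ref{faces}. This is the required deformation.
\ep

\section{Classification results}

Let $\Diff(\bD^d,\partial)$ be the group of diffeomorphisms of $\bD^d$ that are the identity near the boundary. The pseudoisotopy space $\cC(\bD^d)$ is the group of diffeomorphisms of $\bD^d\times[0,1]$ that are the identity near $(\bD^d\times\{0\})\cup(\partial\bD^d\times[0,1])$. We regard these as the compactly supported diffeomorphism groups of $\R^d$ and of $\R^d\times[0,\infty)$, a compact family being supported in a common compact set. Restriction to $\bD^d\times\{1\}$ gives the standard fibration sequence
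\begin{equation}\label{fib}
\Diff(\bD^{d+1},\partial)\to\cC(\bD^d)\to\Diff(\bD^d,\partial).
\end{equation}
We use the usual identification $\cM=\pi_0\Diff(\bD^4,\partial)$. The classical results that we need are collected below.

\begin{theorem}[\cite{Smale59,Hatcher,Cerf,KM63,Smale62}]\label{known}
(a) $\Diff(\bD^d,\partial)$ is weakly contractible for $d\le3$.\\
(b) $\cC(\bD^d)$ is path connected for $d\ge5$.\\
(c) $\Diff(\bD^5,\partial)$ is path connected, and $\cC(\bD^4)\to\Diff(\bD^4,\partial)$ is onto.\\
(d) The orientation-preserving diffeomorphisms of $S^9$, modulo those that extend to diffeomorphisms of $\bD^{10}$, form a cyclic group of order $6$.
\end{theorem}

By (\ref{fib}), it follows that $\cC(\bD^d)$ is weakly contractible for $d\le2$, that $\Diff(\bD^4,\partial)\to\cC(\bD^3)$ is a weak equivalence, and that restriction induces an isomorphism $\pi_0\cC(\bD^4)\to\cM$.

By Hadamard's lemma, a smooth support-preserving map $h:\Delta\to\Delta$ has the form $h_i=x_ig_i$ with $g_i$ smooth. At a point where $Dh$ is invertible, all $g_i$ are positive, and so $h$ is a local homeomorphism of $\Delta$ there. Likewise each $F\in\cH_k$ has the form $F_i=x_ig_i$, where the multipliers $g_i$ are smooth, positive, invariant under scaling, and continuous in $F$.

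For a surjection $\phi:[n]\to[k]$, put $(\phi x)_j=\sum_{\phi(i)=j}x_i$ and
\begin{equation}\label{pull}
(\phi^*F)_i(x)=x_i\,g_{\phi(i)}(\phi x).
\end{equation}
Summing over the fibers of $\phi$ gives $\phi((\phi^*F)(x))=F(\phi x)$. If $\tilde F$ has multipliers $\tilde g_i$, then $F\circ\tilde F$ has multipliers $\tilde g_i\cdot(g_i\circ\tilde F)$. These two facts give $\phi^*(F\circ\tilde F)=\phi^*F\circ\phi^*\tilde F$. So $\phi^*$ is a continuous homomorphism $\cH_k\to\cH_n$, and it takes $\Gamma_k$ into $\Gamma_n$. If $\phi$ maps $S$ bijectively onto $[k]$, then $(\phi^*F)|_S$ is $F$ with its coordinates relabeled.

For $0\le k\le n-1$, let $\Gamma(n,k)$ be the subgroup of $\Gamma_n$ that fixes the facets $x_1=0,\dots,x_k=0$ pointwise. Formula (\ref{pull}) lets us apply the usual semidirect decomposition of a simplicial group (see \cite{Conduche}).

\begin{lemma}\label{split}
For $0\le k\le n-2$, restriction to the facet $x_{k+1}=0$ gives an exact sequence
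$$
1\to\Gamma(n,k+1)\to\Gamma(n,k)\to\Gamma(n-1,k)\to1
$$
with a continuous section. In particular, $\Gamma(n,k)$ is homeomorphic to the product of the outer groups.
\end{lemma}
\bp
The kernel is as stated. Let $\phi:[n]\to[n-1]$ be the nondecreasing surjection that merges $k+1$ and $k+2$. Let $\gamma\in\Gamma(n-1,k)$ and $i\le k$. On the facet $x_i=0$, the multipliers $g_j$ of $\gamma$ with $j\ne i$ equal $1$. So $\phi^*\gamma\in\Gamma(n,k)$, and $\phi^*$ is a section.
\ep

\begin{lemma}\label{horn}
For $j\ge1$, the inclusion into $\Gamma(j+1,j)$ of the diffeomorphisms that are the identity near the first $j$ facets is a weak equivalence $\cC(\bD^{j-1})\to\Gamma(j+1,j)$.
\end{lemma}
\bp
Put $\mu=x_1\cdots x_j$. The set $\{x\in\Delta:\mu>0\}$ is diffeomorphic to $\R^{j-1}\times[0,\infty)$, which identifies the subgroup with $\cC(\bD^{j-1})$.

Take a compact family of elements $\gamma\in\Gamma(j+1,j)$. Repeated use of Hadamard's lemma gives $\gamma=\id+\mu w$, with $w$ smooth and continuous in $\gamma$. Where $\mu=0$, we have $1+D\mu\,w=\det D\gamma>0$. Hence there is $c\in(0,1]$ such that $1+D\mu\,w\ge c$ on $\{\mu\le\eps\}$ for all small $\eps$.

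Choose a smooth function $\theta$ on $[0,\infty)$ that vanishes near $0$ and satisfies $\theta(t)=t$ for $t\ge\eps$, $0\le\theta(t)\le t$, and $0\le\theta'\le1+\eps$. Put
$$
\theta_\tau(t)=(1-\tau)t+\tau\theta(t),\qquad \gamma_\tau=\id+\theta_\tau(\mu)w.
$$
The point $\gamma_\tau(x)$ lies between $x$ and $\gamma(x)$, so $\gamma_\tau$ preserves supports. It equals $\gamma$ where $\mu\ge\eps$. Where $\mu\le\eps$,
$$
\det D\gamma_\tau=1+\theta_\tau'(\mu)\,D\mu\,w+O(\eps)\ge c-O(\eps).
$$
For small $\eps$, therefore, $\gamma_\tau$ is a covering of $\Delta$ with invertible differential, and hence a diffeomorphism. The maps $\gamma_1$ are the identity on a common neighborhood of $\{\mu=0\}$. If $\gamma$ is the identity on an open set, so is every $\gamma_\tau$. Thus all relative homotopy classes are trivial.
\ep

We can now answer the question of Section 1.

\begin{theorem}\label{main}
(a) The space $\cG_{\infty,n}$ is weakly homotopy equivalent to
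$$
\prod_{d=3}^{n-2}\cC(\bD^d)^{\binom{n-1}{d+1}}.
$$
In particular, it is weakly contractible for $n\le4$, and it is weakly equivalent to $\Diff(\bD^4,\partial)$ for $n=5$.\\
(b) Let $[\cA]\in\cM$ denote the resulting class of a stable tensor $\cA$ of dimension five. For every $n$, the map
$$
\cA\longmapsto\big([\cA|_S]\big)_{S\subseteq[n],\ |S|=5}
$$
induces a bijection from the equivalence classes of stable tensors of dimension $n$ onto $\cM^{\binom n5}$.
\end{theorem}
\bp
(a) Applying Lemma \ref{split} repeatedly to $\Gamma_n=\Gamma(n,0)$ and using Pascal's rule, we obtain a homeomorphism
$$
\Gamma_n\cong\prod_{j=0}^{n-1}\Gamma(j+1,j)^{\binom{n-1}{j}}.
$$
The factor with $j=0$ is a point. Lemma \ref{horn} identifies the others, and those with $j\le3$ are weakly contractible. Now apply Theorem \ref{deform}. The same argument shows that each $\Gamma(4,k)$ is weakly contractible, so both inclusions
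\begin{equation}\label{five}
\Diff(\bD^4,\partial)\subset\Gamma(5,4)\subset\Gamma_5
\end{equation}
are weak equivalences. We use them to identify $\pi_0\Gamma_5$ with $\cM$.

(b) The inclusions of Theorem \ref{deform} commute with passage to principal subsystems, so we may work with $\Gamma_n$. Let $K(n,k)$ be the product of copies of $\cM$ indexed by the five-element sets $S$ with $[k]\subseteq S\subseteq[n]$. Restriction to these faces defines a homomorphism $\pi_0\Gamma(n,k)\to K(n,k)$. We show by induction on $n-k$ that it is an isomorphism. The case $k=0$ is the assertion.

Let $k=n-1$. If $n\le4$ or $n\ge7$, both groups are trivial, by Lemma \ref{horn} and Theorem \ref{known}(a),(b). If $n=5$, we use (\ref{five}). If $n=6$, the homomorphism is the restriction $\pi_0\cC(\bD^4)\to\cM$, which is an isomorphism.

For $k\le n-2$, Lemma \ref{split} gives a commutative diagram with exact rows:
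$$
\begin{array}{ccccccccc}
1&\to&\pi_0\Gamma(n,k+1)&\to&\pi_0\Gamma(n,k)&\to&\pi_0\Gamma(n-1,k)&\to&1\\
&&\downarrow&&\downarrow&&\downarrow\\
1&\to&K(n,k+1)&\to&K(n,k)&\to&K(n-1,k)&\to&1.
\end{array}
$$
The lower row separates the sets $S$ that contain $k+1$ from those that do not. The outer vertical arrows are isomorphisms by induction, and hence so is the middle one.
\ep

Kang, Park, and Taniguchi \cite{KPT} prove that $\cM$ is nontrivial, a result also announced by Gabai, Gay, and Hartman \cite{GGH}. Watanabe \cite{Wat} proves that $\pi_1\Diff(\bD^4,\partial)\otimes\mathbb Q\ne0$. These results are in preprints, and we use them only in the following corollary.

\begin{corollary}\label{cor}
All stable tensors of dimension $n$ are equivalent to $\cE$ if and only if $n\le4$. There are at least $2^{\binom n5}$ equivalence classes. Moreover, there is an absolute constant $m_0$ such that, for all $m\ge m_0$ and $n\ge5$, the set $\cG_{m,n}$ is disconnected and $\pi_1(\cG_{m,n},\cE)$ is infinite.
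\end{corollary}
\bp
Only the last assertion needs proof. In $\Gamma_5$, choose an element outside the identity component and a loop of infinite order based at the identity. By Lemmas \ref{basic}(a) and \ref{faces}, membership in $\cH_5$ is an open condition on the multipliers. Approximate the multipliers on $\Delta$ by polynomials, and the loop by a polygon of such approximations. This places the element and the loop in $\cH_5\cap V_{m_0}$ for some $m_0$, without changing their classes.

Apply (\ref{pull}) with $\phi(i)=\min\{i,5\}$. The degree does not increase, so we obtain an element and a loop in $\cG_{m,n}$ for all $m\ge m_0$ and $n\ge5$. Restriction to $S=[5]$ recovers the original classes.
\ep

\begin{remark}
{\rm Classical results already show that $\cG_{\infty,n}$ is not weakly contractible for $n\ge7$. Otherwise $\cC(\bD^3)$, $\cC(\bD^4)$, and $\cC(\bD^5)$ would be weakly contractible, and by (\ref{fib}) so would $\Diff(\bD^6,\partial)$. This contradicts the existence of exotic $7$-spheres.}
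\end{remark}

\section{Examples}

We first locate two familiar kinds of tensors in the classification.

\begin{example}
{\rm Suppose that the Jacobian $J(x)$ of $\cA x^{m-1}$ is a $P$ matrix for every $x\in Q$. Then $\cA$ is joined to $\cE$ in $\cG_{m,n}$ by the polygon with vertices
$$
\cA,\qquad\cA+\kappa\cI,\qquad\cE+\kappa\cI,\qquad\cE
$$
when $\kappa$ is large. By Lemma \ref{basic}(a), it suffices to check that all Jacobians on $\Delta$ are $P$ matrices along the polygon. This is clear on the outer edges, since the Jacobian for $\cE$ is $I+(m-2)x\one^T$.

Suppose it fails for $(1-s)\cA+s\cE+\kappa\cI$ along a sequence with $\kappa\to\infty$, $s\to\bar s$, and $x\to\bar x$. Let $A=[n]\setminus\supp\bar x$. The Jacobian of $(1-s)\cA+s\cE$ converges, and its $AA$ block tends to the $P$ matrix $(1-\bar s)J(\bar x)_{AA}+\bar sI$. The diagonal entries contributed by $\kappa\cI$ outside $A$ tend to infinity, so adding them eventually gives a $P$ matrix. Adding the remaining nonnegative diagonal entries keeps it one, a contradiction.}
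\end{example}

\begin{example}\label{exHan}
{\rm The tensor in \cite[Example 3.4]{Han}, which comes from \cite{LLV18}, has
$$
\cA x^2=\big((x_1+x_2)^2,\ x_2^2-x_1x_2-x_1^2\big)^T.
$$
The Jacobian determinant of $(1-t)\cA+t\cI$ at $e_1$ is $2(1-t)(1-2t)$. By Proposition \ref{interior}, these tensors are not GUS for $1/2<t<1$.

Now let $F$ represent $(1-t)\cA+t\cE$, $0\le t\le1$. Then $F_1(e_1)=F_2(e_2)=1$, and at $x=(1-s,s)\in\Delta$,
$$
\det DF(x)=1+2(1-t)s-t(1-t)(1+s^2)\ge\tfrac12.
$$
So the whole segment from $\cA$ to $\cE$ is stable.}
\end{example}

Every GUS matrix is stable. For tensors, one might still expect every GUS tensor to be a limit of stable ones. Our last example shows that this fails. It realizes, by a polynomial mapping, the obstruction to smoothing a homeomorphism at a point studied by Munkres \cite{Munkres}.

\begin{theorem}\label{nondense}
There is a constant $m_1$ such that, for all $m\ge m_1$ and $n\ge11$, some GUS tensor in $\R^{[m,n]}$ has a neighborhood containing no stable tensor. Almost every tensor in that neighborhood fails to be GUS.
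\end{theorem}
\bp
The GUS tensors form a semialgebraic set, so the second assertion follows from the first. A direct sum with an identity tensor preserves the GUS property, and principal subtensors of stable tensors are stable. We may therefore take $n=11$. Identify the hyperplane $\sigma=1$ with Euclidean space $\R^{10}$, with norm $|\cdot|$ and with the barycenter of $\Delta$ as origin. For $\omega\in S^9$, let $\ell(\omega)$ be the distance from the origin to $\partial\Delta$ in direction $\omega$.

Choose a small open cap $B\subset S^9$ such that the rays through $\pm\bar B$ leave $\Delta$ at relative interior points of facets. By the disc theorem, an element of order three in Theorem \ref{known}(d) has a representative $\gamma_0$ supported in $B$. Let $\gamma$ be the composition of $\gamma_0$ with $\omega\mapsto-\gamma_0(-\omega)$. Since $-I\in SO(10)$, the class of $\gamma$ is twice that of $\gamma_0$. So $\gamma$ is an odd map that does not extend to a diffeomorphism of $\bD^{10}$.

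Approximate $\gamma$ in $C^1$ by an odd polynomial mapping, and multiply its homogeneous parts by powers of $|v|^2$. This gives a mapping $P:\R^{10}\to\R^{10}$ whose components are forms of one degree $e\ge3$, such that $P\ne0$ on $S^9$ and $\gamma'=P/|P|$ is a diffeomorphism of $S^9$ isotopic to $\gamma$.

For small $\eta>0$, define $h(t\omega)=R(t,\omega)\gamma_t(\omega)$ for $0\le t\le\ell(\omega)$. Here $\gamma_t$ is an isotopy equal to $\gamma'$ for $t\le\eta$ and to $\gamma$ for $t\ge2\eta$. The smooth function $R$ is chosen with $\partial_tR>0$ for $t>0$ and
$$
R(t,\omega)=\begin{cases}t^e|P(\omega)|&\text{near }t=0,\\ t&\text{for }\eta\le t\le2\eta,\\ t\,\ell(\gamma(\omega))/\ell(\omega)&\text{near }t=\ell(\omega).\end{cases}
$$
The last ratio is smooth by the choice of $B$. Then $h$ is a smooth support-preserving homeomorphism of $\Delta$. It equals $P$ near the origin, and its differential is invertible away from the origin. Hence, for some $c>0$ and all $v\in\Delta$, we have $|h(v)|\ge c|v|^e$, and the least singular value of $Dh(v)$ is at least $c|v|^{e-1}$.

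In the original coordinates, write $h_i=x_ig_i$ with $g_i>0$ smooth. Choose polynomials $\tilde g_i$ that are $C^{e+1}$-close to $g_i$ on $\Delta$ and have the same Taylor polynomials of degree $e$ at the barycenter. Define $F\in V$ by $F_i=x_i\tilde g_i$ on $\Delta$. Then $F\in V_{m_1}$ for some $m_1$. The map $\tilde h=F/\sigma(F)$ on $\Delta$ preserves supports and satisfies
$$
|\tilde h(v)-h(v)|\le\delta|v|^{e+1},\qquad |D\tilde h(v)-Dh(v)|\le\delta|v|^e,
$$
with $\delta$ as small as we wish. So $\tilde h^{-1}(0)=\{0\}$, and $\tilde h$ is a proper local homeomorphism of the simply connected set $\Delta\setminus\{0\}$. It is therefore a homeomorphism of $\Delta$, and $F$ is a support-preserving bijection of $\R^{11}_+$. For such a mapping, the complementarity problem is equivalent to $F(x)=(-q)^+$. Thus $F$ is GUS.

Suppose that $F$ is a limit of mappings $F'\in\cG$. Each $F'$ is homogeneous and injective, with nonsingular Jacobian. So for $F'$ near $F$, the map $h'=F'/\sigma(F')$ embeds $\Delta$ smoothly in $\R^{10}$. Fix a small $t>0$, and then take $F'$ sufficiently close to $F$. The embedding $v\mapsto t^{-e}h'(tv)$ of $\bD^{10}$ is then $C^1$-close to $P$ on $S^9$. Its restriction to $S^9$ is thus isotopic to $\gamma$ through embeddings in $\R^{10}$. By the isotopy extension theorem, $\gamma$ extends to an embedding $\bD^{10}\to\R^{10}$. The image is bounded by $S^9$, so it is $\bD^{10}$. This contradicts the choice of $\gamma$.
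\ep

\section{Concluding Remarks}

The strictly semi-positive tensors and the strong strictly semi-positive tensors both form sets that are star-shaped about $\cI$. The GUS class lies between them, yet its interior carries the homotopy of pseudoisotopy spaces of discs. Once the order may be raised, two stable tensors can be joined through stable tensors exactly when their corresponding five-dimensional principal subtensors can.

The obstruction concerns homotopies of the tensor that stay nonsingular for all $q$ at once. It does not restrict methods that follow a single $q$, and we make no claim about the connectedness of the whole GUS set. The constants $m_0$ and $m_1$ come from polynomial approximation, and our proofs do not bound them. It would be interesting to write down a stable tensor of dimension five that is not equivalent to $\cE$, and to decide whether $\cG_{3,n}$ is connected for every $n$.

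\begin{thebibliography}{99}
\bibitem{BHW16} X.-L. Bai, Z.-H. Huang, and Y. Wang, Global uniqueness and solvability for tensor complementarity problems, J. Optim. Theory Appl. 170 (2016), 72--84.
\bibitem{Cerf} J. Cerf, La stratification naturelle des espaces de fonctions diff\'erentiables r\'eelles et le th\'eor\`eme de la pseudo-isotopie, Publ. Math. IH\'ES 39 (1970), 5--173.
\bibitem{CM96} C. Chen and O. L. Mangasarian, A class of smoothing functions for nonlinear and mixed complementarity problems, Comput. Optim. Appl. 5 (1996), 97--138.
\bibitem{Clarke} F. H. Clarke, On the inverse function theorem, Pacific J. Math. 64 (1976), 97--102.
\bibitem{Conduche} D. Conduch\'e, Modules crois\'es g\'en\'eralis\'es de longueur 2, J. Pure Appl. Algebra 34 (1984), 155--178.
\bibitem{CPS} R. W. Cottle, J.-S. Pang, and R. E. Stone, The Linear Complementarity Problem, SIAM, 2009.
\bibitem{GGH} D. Gabai, D. Gay, and D. Hartman, Pseudo-isotopy and diffeomorphisms of the 4-sphere I: loops of spheres, arXiv:2505.12088.
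\bibitem{GLQX} M. S. Gowda, Z. Luo, L. Qi, and N. Xiu, Z-tensors and complementarity problems, arXiv:1510.07933.
\bibitem{Han} L. Han, A continuation method for tensor complementarity problems, J. Optim. Theory Appl. 180 (2019), 949--963. (Numbering follows the preprint of March 2018.)
\bibitem{Hatcher} A. Hatcher, A proof of the Smale conjecture, $\Diff(S^3)\simeq O(4)$, Ann. of Math. 117 (1983), 553--607.
\bibitem{KPT} S. Kang, J. Park, and M. Taniguchi, Exotic diffeomorphisms and psc metrics on the 4-sphere, arXiv:2611.37808.
\bibitem{KM63} M. Kervaire and J. Milnor, Groups of homotopy spheres: I, Ann. of Math. 77 (1963), 504--537.
\bibitem{KMM93} M. Kojima, N. Megiddo, and S. Mizuno, A general framework of continuation methods for complementarity problems, Math. Oper. Res. 18 (1993), 945--963.
\bibitem{LLV18} D. Liu, W. Li, and S.-W. Vong, Tensor complementarity problems: the GUS-property and an algorithm, Linear Multilinear Algebra 66 (2018), 1726--1749.
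\bibitem{MK77} N. Megiddo and M. Kojima, On the existence and uniqueness of solutions in nonlinear complementarity theory, Math. Programming 12 (1977), 110--130.
\bibitem{Munkres} J. Munkres, Obstructions to the smoothing of piecewise-differentiable homeomorphisms, Ann. of Math. 72 (1960), 521--554.
\bibitem{Palais} R. S. Palais, Homotopy theory of infinite dimensional manifolds, Topology 5 (1966), 1--16.
\bibitem{Rob80} S. M. Robinson, Strongly regular generalized equations, Math. Oper. Res. 5 (1980), 43--62.
\bibitem{Smale59} S. Smale, Diffeomorphisms of the 2-sphere, Proc. Amer. Math. Soc. 10 (1959), 621--626.
\bibitem{Smale62} S. Smale, On the structure of manifolds, Amer. J. Math. 84 (1962), 387--399.
\bibitem{SQ16} Y. Song and L. Qi, Tensor complementarity problem and semi-positive tensors, J. Optim. Theory Appl. 169 (2016), 1069--1078.
\bibitem{SY16} Y. Song and G. Yu, Properties of solution set of tensor complementarity problem, J. Optim. Theory Appl. 170 (2016), 85--96.
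\bibitem{Wat} T. Watanabe, Some exotic nontrivial elements of the rational homotopy groups of $\Diff(S^4)$, arXiv:1812.02448.
\end{thebibliography}

\end{document}
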